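# ACCELERATED ASYNCHRONOUS DECENTRALIZED OPTIMIZATION: ALLOWING MASTERS TO CRASH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple masters are meant to remove the single point of failure of centralized optimization. In an asynchronous network, however, a crashed master cannot be told from a slow one. This paper allows unbounded delays and any number of undetectable master and link failures, provided that the $N$ workers stay alive and strongly connected. For smooth convex costs and a strongly convex objective with condition number $\kappa$, a randomized method attains expected relative error $\varepsilon$ with $O((\sqrt\kappa+\log N)\log(1/\varepsilon))$ vectors on every link. For $\kappa\ge\log^2N$, this is the order of traffic of Nesterov's method with one reliable master. Scalar control traffic is needed as well, and does not change the order once the dimension exceeds the number of links. The key tool is a deterministic protocol that adds $K$ vectors exactly, at an amortized cost of $O(1+\log K)$ vectors per link. A guarantee for nonconvex costs and three lower bounds are also given.

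***Index Terms*—** Asynchronous algorithms, decentralized optimization, crash tolerance, communication complexity

## 1. INTRODUCTION

Suppose that $N\ge2$ workers wish to solve

$$\min_{x\in\mathbb R^p}\ F(x):=f(x)+h(x),\qquad f:=\sum_{i=1}^N f_i. \tag{1}$$

Only worker $i$ has access to $f_i$, whose gradient is Lipschitz with constant $L_i>0$. The regularizer $h$ is proper, closed and convex. Throughout, $L:=\sum_iL_i$.

Ma, Ren, Giannakis and Haupt [1] observed that a single master is both a bottleneck and a point of failure. Building on [2], they proposed an asynchronous ADMM with several masters, which may be *virtual*, that is, hosted by workers. Their parameters depend on a finite delay bound. Moreover, a master that stops leaves its last value in the subproblems of its workers for good. This leaves a basic question open: *can (1) be solved as cheaply as with one reliable master when masters may crash unnoticed?*

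We answer it affirmatively for the number of vectors per link, under the assumptions in C2 below.

**Related work.** Asynchronous methods typically rely on delay bounds [3, 4], on random activation [5], or on every component being updated infinitely often [6]. Methods for lossy networks [7, 8] need each link to deliver again and again. Methods for changing graphs [9, 10] need nodes to learn which links are present. Time-optimal methods that aggregate over trees [11, 12] need those trees to keep working. In synchronous networks, where silence reveals a failure, sums can be computed with polylogarithmic overhead [13].

Undetectable link failures in asynchronous networks were studied in [14–16]. The general solution there is to flood every input. When links can fail in one direction, flooding is optimal in the number of messages up to polylogarithmic factors [15]. Flooding the gradients required by an accelerated finite-sum method [17] costs $O((N+\sqrt{N\kappa})\log(1/\varepsilon))$ vectors per link. To our knowledge, this is the best bound that earlier work gives in the present model.

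**Contributions.** Let $T$ be the number of links. All guarantees assume that workers do not crash and remain strongly connected.

- **C1)** We implement a virtual master that obtains an exact sum of $K$ vectors with $O(1+\log K)$ vectors per link, amortized over calls. It uses no clock, failure detector or knowledge of the topology.
- **C2)** For convex $f_i$ and $\mu$-strongly convex $F$, with $\kappa=L/\mu$, we reach expected relative error $\varepsilon$ with $O((\sqrt\kappa+\log N)\log(1/\varepsilon))$ vectors per link. This improves on flooding by a factor of order at least $\sqrt N$. For nonconvex $f_i$, we match the vector traffic of the centralized proximal gradient method, up to a constant factor and an additive $O(\log N)$.
- **C3)** We give three lower bounds. The first bound in C2 is optimal among zero-respecting methods on every bounded-degree network of two-way direct links, for equal $L_i$, $\kappa\ge\log^2N$, small $\varepsilon$ and large $p$. A full sum needs $\Omega(\log N)$ data messages per link on some network, if control is independent of the data. With one-way failures, it needs $\Omega(N)$ bits on some link even when $p=1$.

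In C1 and C2, a bound of $B$ vectors per link comes with $O(TB)$ scalar control words per link.

Sec. 2 builds the virtual master, and Sec. 3 the methods that use it. Sec. 4 proves convergence, Sec. 5 gives the lower bounds, and Sec. 6 concludes.

## 2. A CRASH-TOLERANT VIRTUAL MASTER

This section describes the failure model and then the summation protocol.

### 2.1. Accommodating masters that crash

As in [1], each master is a hyperedge formed by its workers, and workers may also have direct links, possibly one-way. The number $T$ counts worker–master links and direct links.

Physical masters will hold no algorithmic state. Each arranges its workers in a balanced binary tree, and relays a worker's messages to that worker's at most three tree neighbors. Together with the direct links, this defines a digraph $\mathcal G$ on the workers with at most $2T$ arcs.

A worker *broadcasts* a message by sending it on all its outgoing arcs. If every worker makes at most $B$ broadcasts, every physical link carries at most $4B$ messages. A message is *flooded* if every worker broadcasts it once, upon first obtaining it.

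### 2.2. Problem formulation

An arc is *sound* if every message sent on it eventually arrives. Any other arc loses an arbitrary subset of its messages. Messages may be reordered but are not altered. Workers take arbitrary finite times to act. An adversary who sees the entire state chooses all delays and losses, subject to one condition.

**Assumption 1.** No worker crashes, and the sound arcs form a strongly connected spanning subgraph of $\mathcal G$.

When links are two-way and only masters crash, this says that the surviving hypergraph is connected. Some such assumption is unavoidable, because the solution depends on the private data of every worker. Under Assumption 1, every flood reaches all workers.

A *vector message* contains an element of $\mathbb R^p$ and a header of $O(1)$ words. A *control message* contains $O(1)$ words. A word is a number or an index, and arithmetic is exact.

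**Example.** On a ring, a worker passes a partial sum to its right and hears nothing back. If it waits, it may wait forever. If it sends the sum to its left as well, the sum may be counted twice. Flooding resolves this by keeping all $N$ summands separate, at a cost of $N$ vectors per link.

### 2.3. The summation protocol

Worker 1 hosts a virtual master. This adds no point of failure, since every worker is already indispensable. The virtual master makes numbered *calls*, one after another. In a call, it floods a request consisting of at most two vectors and $O(N)$ control messages. The request names $K\ge1$ participants, each of which computes a vector $v_i$. The call ends when the virtual master has $\sum_iv_i$.

A *token* is a named partial sum. Tokens spread by being copied, and two tokens are merged when they reach a common worker. The virtual master decides who may forward a token and which tokens are merged.

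For each *live* token $c$, it keeps the *territory* $H_c$ of registered holders, and the set $S_c\subseteq H_c$ of those told to forward $c$. It also keeps a weight $w_i$ for each worker. The weights start at 1 and persist across calls. Write $w(H):=\sum_{i\in H}w_i$, let $W$ be the current total weight, and let $k$ be the current number of live tokens. A live token is *light* if

$$w(H_c)\le 2W/k. \tag{2}$$

Only light tokens receive new permissions to spread. A worker's weight doubles for each token that it was told to forward.

**Algorithm 1: worker side (worker $i$)**

```
on a request naming i:
    compute v_i and store it as token i
on receiving a token c not yet held:
    store c and flood HOLD(i,c)
on SEND(i,c):
    as soon as c is held, broadcast it once
on ADD(i,c,c',c''):
    as soon as c and c' are held, store their sum as token c''
on DONE(i,c):
    as soon as c is held, flood its value as the result
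throughout:
    relay all floods; on seeing a message of a later call,
    erase the state of earlier calls and ignore their messages
```

**Algorithm 2: virtual master side (one call)**

```
add W/N to all weights simultaneously; flood the request
for each participant i: make token i live, H_i = {i}, S_i = {}
while at least two tokens are live do
    for each light token c and each i in H_c \ S_c do
        add i to S_c and flood SEND(i,c)
    wait for a message HOLD(i,c) with c live, discarding the others
    if i belongs to H_c' for a live token c' other than c then
        double w_j for every j in S_c or S_c'
        replace c, c' by a new live token c'', H_c'' = {i}, S_c'' = {}
        flood ADD(i,c,c',c'')
    else
        add i to H_c
flood DONE(i,c), where c is the last token and H_c = {i}
wait for the result
```

Growing and merging fragments is a classical idea [18], as is the use of exponential weights to limit congestion [19]. Rule (2) combines them so that progress never depends on a particular link.

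## 3. ACCELERATION THROUGH SMALL SUMS

The protocol can run any centralized method based on sums, including consensus ADMM, with $O(\log N)$ vectors per link and iteration. Theorem 5 shows that this logarithm is unavoidable for a full sum. To avoid it in optimization, we make most sums small.

For $t\ge1$, let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, and let $t':=t-2^{\nu(t)}$. Given query points $y_0,y_1,\dots$, the virtual master first obtains $g_0=\nabla f(y_0)$ by a call with all workers. At step $t$, it draws $16^{\nu(t)}$ indices independently, choosing $i$ with probability $L_i/L$. If $i$ is drawn $n_{i,t}$ times, one call yields

$$g_t=g_{t'}+\sum_{i}\frac{n_{i,t}L}{16^{\nu(t)}L_i}\big(\nabla f_i(y_t)-\nabla f_i(y_{t'})\big). \tag{3}$$

This call has $K_t\le16^{\nu(t)}$ participants. Over $J$ steps, therefore,

$$\sum_{t=1}^J\log_2K_t\le4\sum_{t=1}^J\nu(t)\le4J. \tag{4}$$

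Estimator (3) follows the nested and tree-based variance reduction of [20, 21].

**Convex costs.** Put $a:=4\sqrt\kappa$, $a_j:=a2^{-j}$, $A_t:=\sum_{j=0}^{\nu(t)}a_j$ and $J:=\lceil8a\rceil$. An *epoch* starts from $x_0=y_0=z_0\in\operatorname{dom}h$ and computes $g_0$. For $t=1,\dots,J$, it performs

$$y_t=\frac{z_{t-1}+\sum_{j\le\nu(t)}a_jx_{t-2^j}}{1+A_t}, \tag{5a}$$

$$z_t=\arg\min_z\ \langle g_t,z\rangle+h(z)+\frac\mu2\sum_{j\le\nu(t)}a_j\|z-z_{t-2^j}\|^2, \tag{5b}$$

$$x_t=\frac{z_t+\sum_{j\le\nu(t)}a_jx_{t-2^j}}{1+A_t}. \tag{5c}$$

The epoch returns $J^{-1}\sum_{t=1}^Jx_t$, from which the next epoch starts. This is the accelerated scheme of [22], with an anchor in the spirit of [17] and a proximal term at every dyadic time scale.

**Nonconvex costs.** From $y_0\in\operatorname{dom}h$, and without restarts, the iteration is

$$y_{t+1}=\arg\min_y\ \langle g_t,y\rangle+h(y)+2L\|y-y_t\|^2. \tag{6}$$

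In both cases the virtual master, which knows $h$ and the constants involved, performs the updates and floods the final answer.

## 4. CONVERGENCE ANALYSIS

**Theorem 1.** *Under Assumption 1, every call ends with the exact sum. During any $R$ consecutive calls with $K_1,\dots,K_R$ participants, each worker broadcasts at most*

$$B=\log_2N+4\sum_{r=1}^R(1+\log_2K_r) \tag{7}$$

*vectors and $O(TB)$ control messages belonging to these calls. The protocol stores $O(\log N)$ vectors per incoming arc at each worker.*

*Suppose also that, during a call, the arcs of some strongly connected spanning subgraph of $\mathcal G$ of diameter $D$ deliver every message within time $\tau$. If each $v_i$ is computed within time $\tau$ and other local operations are instantaneous, the call lasts $O(D^2\tau(1+\log K))$.*

**Theorem 2.** *Let Assumption 1 hold, let each $f_i$ be convex, let $F$ be $\mu$-strongly convex with minimum $F^\star$, and let $0<\varepsilon\le1/2$. The output $\hat x$ of $\lceil\log_2(1/\varepsilon)\rceil$ epochs of (5), started from $x_0$, satisfies*

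$$\mathbb EF(\hat x)-F^\star\le\varepsilon\,(F(x_0)-F^\star). \tag{8}$$

*In every execution, each link carries $O(B)$ vectors and $O(TB)$ control words, where*

$$B=(\sqrt\kappa+\log N)\log(1/\varepsilon).$$

**Theorem 3.** *Let Assumption 1 hold and let $F(y_0)-\inf F\le\Gamma$, where $\Gamma>0$ and the $f_i$ need not be convex. Run (6) for $J=\lceil23L\Gamma/\varepsilon^2\rceil$ steps, and choose $\hat x$ uniformly from $y_1,\dots,y_J$. Then*

$$\mathbb E\operatorname{dist}\big(0,\nabla f(\hat x)+\partial h(\hat x)\big)^2\le\varepsilon^2.$$

*In every execution, each link carries $O(B)$ vectors and $O(TB)$ control words, where $B=\log N+L\Gamma/\varepsilon^2$.*

No parameter depends on the delays, the topology or the number of failures. The expectations are over the sampled indices alone: the sums are exact, so the adversary cannot influence the iterates. Each link carries $O((p+T)B)$ words in all, which is $O(pB)$ when $p\ge T$. If the timing condition of Theorem 1 holds throughout, both methods finish in time $O(D^2\tau B)$ without knowing $D$ or $\tau$.

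### 4.1. Proof of Theorem 1

The following invariants hold by induction over the steps of Algorithm 2.

- **(I1)** The live tokens are sums over sets that partition the participants. Each worker in $H_c$ holds $c$, or will hold it after executing messages already flooded.
- **(I2)** The territories of live tokens are nonempty and pairwise disjoint.
- **(I3)** While $c$ is live, $w(H_c)$ does not decrease, and $w(S_c)\le2W/k$.

For (I3), note that a merge changes weights only in the two territories being dissolved. By (I2), it leaves the other live territories unaffected. The set $S_c$ grows only when (2) holds, and $2W/k$ never decreases during a call.

*Termination.* A call creates at most $2K-1$ tokens, so it has finitely many messages. Suppose that it never leaves the while loop. Then its state is eventually constant, with $k\ge2$. By (I2), some live token $c$ has $w(H_c)\le W/k$. This token is light, so $S_c=H_c$, and every worker in $H_c$ eventually broadcasts $c$.

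By (I2), $H_c$ is a proper subset of the workers. Hence a sound arc leads from $H_c$ to some $i\notin H_c$. Worker $i$ receives $c$, and its message HOLD$(i,c)$ reaches the virtual master while $c$ is live. This message either adds $i$ to $H_c$ or merges $c$, a contradiction. So the loop ends, and by (I1) the flooded result is the exact sum.

*Vectors.* By (I3), a merge among $k$ live tokens multiplies $W$ by at most

$$1+\frac4k\le\Big(\frac k{k-1}\Big)^4. \tag{9}$$

The first line of Algorithm 2 doubles $W$. Thus call $r$ multiplies $W$ by at most $2K_r^4$.

Let $W_-$ be the total weight just before the $R$ calls. After the first line of the first call, every weight is at least $W_-/N$. Every token for which a SEND is issued is later merged. Each message SEND$(i,c)$ is therefore matched by its own doubling of $w_i$. If there are $s_i$ such messages for worker $i$, then

$$2^{s_i}\,W_-/N\le W_-\prod_{r=1}^R2K_r^4 .$$

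Adding three broadcasts per call, for the request and the result, gives (7).

*Control and memory.* Each HOLD is caused by the delivery of a vector, so there are at most $2TB$ of them. There are at most $NB$ SEND messages, and $O(NR)$ other control messages. Since $N\le2T$ and $R\le B$, the total is $O(TB)$. Each worker broadcasts each of them at most once.

By (7) with $R=1$, a worker receives $O(\log N)$ vectors per incoming arc in one call. Each token is a summand of at most one merge. So a worker creates by merging no more tokens than it receives, and the memory bound follows.

*Time.* After time $(D+1)\tau$, all participants hold their tokens. From then on, every command is executed within $D\tau$ of being issued. As long as $c$ is live and light, $H_c$ therefore absorbs its out-neighbors in the timely subgraph every $(2D+1)\tau$ time units.

Consider an interval of length $D(2D+1)\tau$ that begins with $k_0\ge2$ live tokens and total weight $W_0$. Suppose that it contains at most $k_0/10$ merges. Then at least two tokens are live at its end, and at least $0.8k_0$ are live throughout. None of the latter is light throughout, since its territory would otherwise contain all workers, contrary to (I2).

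By (I3), each of them ends with weight above $2W_0/k_0$. Thus $W>1.6W_0$ at the end of the interval. But (9) gives $W\le(10/9)^4W_0<1.6W_0$. So each such interval removes more than a tenth of the tokens, and $O(\log K)$ intervals suffice. Returning the result takes at most $2D\tau$ more. ∎

### 4.2. The estimation error

The traffic bounds in Theorems 2 and 3 follow from (4) and (7), with one full sum per epoch in Theorem 2 and one in total in Theorem 3. It remains to prove the accuracy claims. Define

$$\delta(x,y)^2:=\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{L_i}\le L\|x-y\|^2.$$

The function $\delta$ obeys the triangle inequality. Let

$$\xi_t:=g_t-g_{t'}-\big(\nabla f(y_t)-\nabla f(y_{t'})\big).$$

The point $y_t$ is fixed before the $t$-th sample is drawn. Hence $\xi_t$ has zero mean given the earlier samples. Bounding the variance of each draw by its second moment gives

$$\mathbb E\|\xi_t\|^2\le L\,16^{-\nu(t)}\,\mathbb E\,\delta(y_t,y_{t'})^2. \tag{10}$$

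For $s\ge1$, let $I_s:=\{t\le J:\ s\le t<s+2^{\nu(s)}\}$. The map $t\mapsto t'$ deletes the lowest binary one of $t$. So $s$ occurs in the chain $t,t',t'',\dots$ exactly when $t\in I_s$. Therefore

$$e_t:=g_t-\nabla f(y_t)=\sum_{s:\,t\in I_s}\xi_s. \tag{11}$$

The intervals $I_s$ with $\nu(s)=k$ are pairwise disjoint. Each has at most $2^k$ elements. All of these satisfy $\nu(r)\le k$, and at most $2^{k-j}$ of them satisfy $\nu(r)=j$.

### 4.3. Proof of Theorem 2

Let $u$ minimize $F$, and put

$$\Phi:=F-F^\star,\qquad \Psi_t:=\Phi(x_t)+\tfrac\mu2\|z_t-u\|^2.$$

It suffices to show that one epoch, conditioned on its starting point, halves $\Phi$ in expectation.

*One step.* Here sums over $j$ run from $0$ to $\nu(t)$. Applying [23, Thm. 2.1.5] to each convex smooth $f_i$ gives

$$f(y)\le f(x)+\langle\nabla f(y),y-x\rangle-\tfrac12\delta(x,y)^2.$$

Take $y=y_t$. Use this inequality with $x=u$ and weight 1, and with $x=x_{t-2^j}$ and weight $a_j$. Keeping only the $\delta$ term with $j=\nu(t)$, and using (5a), we get

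$$(1+A_t)f(y_t)\le f(u)+\sum_ja_jf(x_{t-2^j})+\langle\nabla f(y_t),z_{t-1}-u\rangle-\frac{a_{\nu(t)}}2\delta(x_{t'},y_t)^2 .$$

Since $x_t-y_t=(z_t-z_{t-1})/(1+A_t)$ and $A_t\ge a$, smoothness gives

$$(1+A_t)f(x_t)\le(1+A_t)f(y_t)+\langle\nabla f(y_t),z_t-z_{t-1}\rangle+\frac L{2a}\|z_t-z_{t-1}\|^2 .$$

Convexity of $h$ gives

$$(1+A_t)h(x_t)\le h(z_t)+\sum_ja_jh(x_{t-2^j}).$$

The optimality condition of (5b) gives

$$\langle g_t,z_t-u\rangle+h(z_t)-h(u)\le\frac\mu2\sum_ja_j\big(\|z_{t-2^j}-u\|^2-\|z_t-u\|^2-\|z_t-z_{t-2^j}\|^2\big).$$

Adding these four inequalities yields

$$\begin{aligned}\Phi(x_t)+\sum_ja_j(\Psi_t-\Psi_{t-2^j})\le{}&-\langle e_t,z_t-u\rangle-\frac{a_{\nu(t)}}2\delta(x_{t'},y_t)^2\\&-\frac\mu2\sum_ja_j\|z_t-z_{t-2^j}\|^2+\frac L{2a}\|z_t-z_{t-1}\|^2.\end{aligned} \tag{12}$$

*Summation.* Sum (12) over $t=1,\dots,J$ and take expectations. For fixed $j$, the terms $\Psi_t-\Psi_{t-2^j}$ telescope over the multiples of $2^j$. Since $\Psi_t\ge0$ and $\sum_{j\ge0}a_j=2a$, the left side is at least

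$$\sum_t\mathbb E\Phi(x_t)-2a\Psi_0.$$

For the right side, define

$$U_k^2:=a_k\sum_{\nu(t)=k}\mathbb E\,\delta(y_t,y_{t'})^2,\qquad V_k^2:=\mu a_k\sum_{\nu(t)=k}\mathbb E\|z_t-z_{t'}\|^2,$$

and put $U^2:=\sum_kU_k^2$, $V^2:=\sum_kV_k^2$ and $P:=\sum_t\mathbb E\|z_t-z_{t-1}\|^2$. We bound the four terms on the right of (12) in reverse order.

The fourth term contributes $LP/(2a)$.

In the third term, the sum over $j$ is at least the average of its summands $j=0$ and $j=\nu(t)$. This term thus contributes at most $-\mu aP/4-V^2/4$.

For the second term, use

$$\delta(x_{t'},y_t)^2\ge\tfrac12\delta(y_{t'},y_t)^2-\delta(x_{t'},y_{t'})^2.$$

We have $x_0=y_0$. For $s\ge1$, the indices with $t'=s$ are $t=s+2^j$ with $j<\nu(s)$, and their weights $a_j$ total at most $A_s$. Moreover,

$$A_s\,\delta(x_s,y_s)^2\le\frac{A_sL\|z_s-z_{s-1}\|^2}{(1+A_s)^2}\le\frac La\|z_s-z_{s-1}\|^2.$$

So the second term contributes at most $-U^2/4+LP/(2a)$.

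For the first term, use (11). Since $z_{s'}$ is fixed before the $s$-th sample, $\mathbb E\langle\xi_s,z_{s'}-u\rangle=0$. Expanding $z_t-z_{s'}$ along the chain $t,t',\dots,s$ then gives

$$\sum_t\mathbb E\langle e_t,z_t-u\rangle=\sum_s\mathbb E\Big\langle\xi_s,\sum_{t\in I_s}(z_t-z_{s'})\Big\rangle=\sum_s\sum_{r\in I_s}|I_r|\,\mathbb E\langle\xi_s,z_r-z_{r'}\rangle .$$

Group the pairs $(s,r)$ by $\nu(s)=k$ and $\nu(r)=j\le k$. Within a group, $|I_r|\le2^j$, each $s$ occurs at most $2^{k-j}$ times, and each $r$ occurs at most once. By Cauchy–Schwarz and (10), the sum over the group is at most

$$2^j\Big(\frac{2^{k-j}L\,U_k^2}{16^ka_k}\Big)^{1/2}\Big(\frac{V_j^2}{\mu a_j}\Big)^{1/2}=\frac{\sqrt\kappa}{a}\,2^{j-k}U_kV_j\le\frac{2^{j-k}}8\big(U_k^2+V_j^2\big)$$

in absolute value. Summing over $j\le k$ shows that the first term contributes at most $(U^2+V^2)/4$.

The four contributions total at most $(L/a-\mu a/4)P$, which is nonpositive because $a^2=16\kappa$. Strong convexity gives $\Psi_0\le2\Phi(x_0)$. Hence

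$$\sum_{t=1}^J\mathbb E\Phi(x_t)\le4a\,\Phi(x_0)\le\frac J2\,\Phi(x_0).$$

Jensen's inequality completes the proof. ∎

### 4.4. Proof of Theorem 3

Let $d_t:=y_{t+1}-y_t$ and $P:=\sum_{t=0}^{J-1}\mathbb E\|d_t\|^2$. For $\nu(s)=k$,

$$\|y_s-y_{s'}\|^2\le2^k\sum_{s'\le r<s}\|d_r\|^2,$$

and these ranges of $r$ are disjoint for fixed $k$. The $\xi_s$ are orthogonal martingale differences. So (10) and (11) give

$$\sum_{t=0}^{J-1}\mathbb E\|e_t\|^2\le\sum_{s=1}^{J-1}2^{\nu(s)}\mathbb E\|\xi_s\|^2\le L^2P\sum_{k\ge0}4^{-k}=\tfrac43L^2P. \tag{13}$$

By (6), $-g_t-4Ld_t\in\partial h(y_{t+1})$. Convexity of $h$ and smoothness of $f$ then imply

$$F(y_{t+1})-F(y_t)\le-\langle e_t,d_t\rangle-\tfrac72L\|d_t\|^2\le\frac{\|e_t\|^2}{2L}-3L\|d_t\|^2.$$

Summing and using (13) gives $\frac73LP\le\Gamma$. The same inclusion shows that

$$\operatorname{dist}\big(0,\nabla f(y_{t+1})+\partial h(y_{t+1})\big)\le5L\|d_t\|+\|e_t\|.$$

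The expected squares of these distances total at most $(50+\frac83)L^2P\le23L\Gamma$. Dividing by $J$ proves the claim. ∎

## 5. LOWER BOUNDS

This section examines the three costs above: the $\sqrt\kappa$ in Theorem 2, the logarithm in Theorem 1, and the control traffic.

### 5.1. Vectors for optimization

A method started at $0$ is *zero-respecting* if every vector that a worker queries, sends or outputs is supported on coordinates that it has seen nonzero, in its own gradients or in received vectors. Method (5) has this property when $h=\frac\mu2\|\cdot\|^2$. The next result is the two-party bound of Arjevani and Shamir [24], placed on a link that failures have turned into a bridge.

**Theorem 4.** *Take any connected network of two-way direct links with maximum degree $\Delta$. Let $L_i=L/N$, $\kappa>1$, $0<\varepsilon\le\kappa^{-2}$ and $p\ge b:=\frac18\sqrt{\kappa/\Delta}\,\ln(1/\varepsilon)$. There are convex quadratic costs, with $h=\frac\mu2\|\cdot\|^2$, and a failure pattern obeying Assumption 1, with the following property. Any zero-respecting method, randomized or not, that attains (8) with at most $B$ vectors per link has $B\ge b-2$.*

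*Proof.* Let only a spanning tree survive. The edge from a centroid to its largest branch has at least $N/(2\Delta)$ workers on each side. Put $\ell:=L/(2\Delta)$ and

$$f(x)=\frac\ell4\sum_{j=1}^p\big(x^{(j-1)}-x^{(j)}\big)^2,\qquad x^{(0)}:=1 .$$

Share the odd terms equally among the workers on one side, and the even terms among those on the other. Each share is $(L/N)$-smooth.

Without using the edge, only coordinate 1 can become nonzero. Each vector crossing it unlocks at most one more coordinate. We may assume $B+2\le p$, and then coordinate $B+2$ of the output is zero.

Let $q\in(0,1)$ solve $\ell(1-q)^2=2\mu q$, so that $-\ln q\le\sqrt{2\mu/\ell}=2\sqrt{\Delta/\kappa}$. Coordinate $j$ of the minimizer is

$$\frac{q^j+q^{2p+1-j}}{1+q^{2p+1}}\ge q^j.$$

The error of the output is thus at least $\frac\mu2q^{2(B+2)}$, while $F(0)-F^\star\le\ell/4$. Hence $q^{2(B+2)}\le\kappa\varepsilon\le\sqrt\varepsilon$, which gives $B+2\ge b$. ∎

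### 5.2. Vectors for one full sum

Call a deterministic protocol *oblivious* if, for a fixed delivery schedule, its pattern of transmissions and its control messages do not depend on the inputs. Its remaining *data messages* may have any length and content. The protocol of Sec. 2 is oblivious.

Afek and Hendler [16] proved a bound of the following order on the number of all messages. Here control messages are free.

**Theorem 5.** *Consider $N=2n$ workers, each pair joined by a two-way link. Every oblivious protocol that computes the sum under Assumption 1 has an execution with at least $n^2(\ln n-2)$ data messages. This is $\Omega(\log N)$ per link on average.*

*Proof.* Let $Z_c$ consist of worker $c$ and the workers that its input has reached through chains of data messages. A worker can output the sum only if it lies in every $Z_c$. A *$c$-message* is a data message whose sender lies in $Z_c$ when sending it.

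The adversary starts with $n$ *marked* inputs. It keeps their sets $Z_c$ disjoint, with at most $n$ workers in all. The other workers, at least $n$ of them, are *blank*. A link is *open* in the following cases:

- both ends are blank;
- both ends lie in the same marked $Z_c$;
- it joins a marked $Z_c$ to a blank worker and holds no undelivered $c$-message.

The adversary delivers fairly on open links, which changes no marked $Z_c$, and holds back all other messages. It also applies two rules as soon as they are enabled.

1. If the marked sets contain $n$ workers in all, it unmarks an input with the largest set.
2. Otherwise, if some marked $Z_c$ has no open link to a blank worker, it delivers one $c$-message to a blank worker.

When one marked input remains, it starts delivering everything.

Suppose that two inputs stay marked forever. We may assume that finitely many data messages are sent, since otherwise a finite prefix already proves the claim. The set of open links then stabilizes. It is connected, because rule 2 is no longer enabled. So Assumption 1 holds, yet no worker is reached by both inputs. This contradicts correctness.

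Hence rule 1 is applied with $k$ marked inputs for each $k=n,\dots,2$, and the input $c$ that it unmarks has $|Z_c|\ge n/k$. When $Z_c$ last grew, each of its earlier members had sent a $c$-message to every blank worker. So at least $(n/k-1)n$ $c$-messages were sent while $c$ was marked. By disjointness, no message is counted for two inputs. The total is at least

$$n\sum_{k=2}^n\Big(\frac nk-1\Big)\ge n^2(\ln n-2).\qquad∎$$

### 5.3. Control traffic

For a full sum on a network with $T=O(N)$, Theorem 1 uses $O((p+N)\log N)$ words per link. The term $N$ cannot be removed in general. Goldreich and Sneh [15] proved such a statement for messages, up to polylogarithmic factors. For bits, a short fooling-set argument suffices.

**Theorem 6.** *There is a network of $O(N)$ one-way links on which every deterministic message-driven protocol that gives a designated worker the sum of $N$ input bits under Assumption 1 sends $\Omega(N)$ bits over some link in some execution. Every message counts as at least one bit.*

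*Proof.* Take $N-4$ source workers and four more workers $\alpha,\beta,\gamma,\omega$, where $\omega$ must output the sum. Each source $i$ has arcs $\gamma\to i$, $i\to\alpha$ and $i\to\beta$. There are also three *narrow* arcs: $\alpha\to\omega$, $\beta\to\omega$ and $\omega\to\gamma$.

For a nonempty proper subset $X$ of the sources, define an execution $E_X$ with all inputs zero. The arcs $i\to\beta$ with $i\in X$ are dead, as are the arcs $i\to\alpha$ with $i\notin X$. Every other arc delivers in sending order. Arcs that are not narrow have priority, in a fixed order that begins with those leaving $\gamma$. When they are empty, the oldest message on a narrow arc is delivered.

The arcs with priority form an acyclic graph, so every message on a surviving arc arrives, and Assumption 1 holds. Let the *transcript* be the list of narrow deliveries until $\omega$ outputs $0$.

Suppose that $E_X$ and $E_{X'}$ have the same transcript, with $j\in X'\setminus X$. Delay the arcs $i\to\alpha$ for $i\notin X$ and $i\to\beta$ for $i\in X'$. Keep the same priorities, and make narrow deliveries according to the transcript. By induction, $\alpha$ behaves as in $E_X$, $\beta$ behaves as in $E_{X'}$, and all others behave as in both. So $\omega$ outputs $0$ although no message from $j$ has been delivered.

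The same happens if the input of $j$ is $1$. This finite prefix extends to an execution without failures, a contradiction.

There are thus $2^{N-4}-2$ distinct transcripts. With at most $b$ bits per narrow arc there are only $2^{O(b)}$, so $b=\Omega(N)$. ∎

## 6. CONCLUSIONS

If the workers stay alive and strongly connected, undetectable crashes and unbounded delays need not raise the order of the vector traffic per link above that of Nesterov's method with a reliable master. This holds for smooth convex costs and a strongly convex objective with $\kappa\ge\log^2N$, even though a single full sum does become more expensive by a logarithmic factor.

Two limitations remain. Control traffic dominates the bound when $p\ll T$, and Theorem 6 shows that it is needed for one sum, not at every step of an optimization method. Also, the running time bound is quadratic in the diameter, and we do not know whether it can be made linear at the same traffic.
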